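# The Exact Price of Model-Aware Debiasing: Shortest Conditionally Valid Prediction Intervals in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiasing uses knowledge of the model to make a prediction interval valid at a given test point. We determine how much knowledge is needed and how short the interval can be. The setting is Gaussian linear regression without sparsity, with $p/n\to\gamma$ and a covariate covariance known up to relative error $\delta$.

If $\delta=n^{-a}$ and $1/(2a)$ is not an integer, the minimax length is an explicit step function of $a$. It corresponds to $\lceil 1/(2a)\rceil$ rounds of debiasing of ridge regression, each of which turns a prediction variance $v$ into $\sigma^2+\gamma v$. A conformal procedure comes arbitrarily close to this length and keeps distribution-free marginal coverage in finite samples.

If $\delta$ is fixed, however small, least squares is asymptotically minimax for $\gamma<1$. For $\gamma>1$ the minimax length is $n^{\omega/2+o(1)}$, where $\omega$ is an explicit ratio of elliptic integrals. This also gives the minimax exponent for estimating a single regression coefficient.

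## 1 Introduction

An interval centred at a regularized estimator inherits the estimator's bias. Conformal calibration repairs coverage on average over the test point, but not at each test point. The paper *Conformal Prediction with Model-Aware Debiasing* (henceforth CPMD) proposes to remove the bias using what is known about the model and to calibrate the remainder conformally. It analyses one correction step for threshold ridge regression, under conditions that make the fit consistent.

Two basic questions remain when no consistent fit exists. How accurate must the model information be for debiasing to work? How short can the resulting interval be? We answer both when the dimension is proportional to the sample size and the information is a working covariance matrix.

Our contributions are the following.

- For a working covariance with error $n^{-a}$, we find the minimax length, including its constant, over all prediction sets that are valid at every test point. It jumps at $a=\frac12,\frac14,\frac16,\dots$ (Theorem 1).
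- For a fixed error, we show that no method improves on least squares in the minimax sense when $\gamma<1$. When $\gamma>1$ we find the exact exponent at which the length diverges (Theorem 2).
- We give a closed-form conformal procedure, built from finitely many ridge fits, that matches Theorem 1 (Theorem 3).

### 1.1 Related works

Debiased inference for sparse models goes back to Zhang & Zhang (2014), van de Geer et al. (2014) and Javanmard & Montanari (2014). Cai & Guo (2017) give lower bounds in that setting. Zhang & Politis (2022) debias threshold ridge regression and bootstrap prediction intervals at prescribed test points.

In proportional dimension, Dicker (2016) proves that ridge regression is asymptotically minimax for estimation with identity covariance. Lecoiu et al. (2026) and Lu et al. (2026) optimize average prediction risk over spectral filters. Bellec & Zhang (2023) debias convex estimators when the covariance is known, and our estimator with one round is a variant of theirs. Celentano & Montanari (2024) correct for an inaccurate covariate model. Chen et al. (2024) obtain root-$n$ inference with known covariance, and with unknown covariance in some cases with $p<n$. For the related problem of explained variance with unknown covariance, Verzelen & Gassiat (2018) prove impossibility when $p$ is polynomially larger than $n$, and Kong & Valiant (2018) construct estimators from U-statistics and polynomial approximation. To our knowledge, neither the constants of Theorem 1 under an inexact covariance nor the exponent of Theorem 2 was known.

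We borrow three ideas. The U-statistics used for Theorem 2 are of the kind used by Kong & Valiant (2018) and in higher-order influence functions (Robins et al., 2008). Extrapolating ridge fits is a form of Richardson extrapolation (Bach, 2021). Complex analysis has produced minimax exponents before, for example in Polyanskiy et al. (2017). The main new tool is a prior on the covariance under which the responses, given the design, are exactly Gaussian (Lemma 4).

### 1.2 Organization

Section 2 sets up the problem. Section 3 states the theorems and the procedure. Section 4 evaluates the formulas, and Section 5 discusses their scope. The appendices contain the proofs.

## 2 Preliminaries

### 2.1 Notation

We observe $\mathbf y=\mathbf X\beta+\boldsymbol\epsilon$, where $\mathbf X$ is $n\times p$ with rows $X_i$. We write $|\cdot|$ for the Euclidean norm, $\operatorname{Leb}$ for Lebesgue measure, and $z_\alpha=\Phi^{-1}(1-\alpha/2)$. The numbers $\sigma,r>0$ and $\alpha\in(0,1)$ are fixed.

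**A1** The pairs $(X_i,\epsilon_i)$ are i.i.d., with $X_i\sim N(0,\Sigma)$ independent of $\epsilon_i\sim N(0,\sigma^2)$. Also $|\beta|\le r$.

**A2** $(1-\delta)I\preceq\Sigma\preceq I$.

**A3** $p/n\to\gamma\in(0,\infty)$.

Assumption A2 is the model information. A working covariance $\Sigma_0$ with $(1-\delta)\Sigma_0\preceq\Sigma\preceq\Sigma_0$ reduces to it by whitening. Let $\mathcal P_n(\delta)$ be the class of laws satisfying A1 and A2.

**Definition 1.** A band $\hat C$ is *conditionally valid* on $\mathcal P_n(\delta)$ if
$$P\big(Y_{n+1}\in\hat C(x)\mid X_{n+1}=x\big)\ge1-\alpha\qquad\text{for all }x\in\mathbb R^p,\ P\in\mathcal P_n(\delta).$$
The minimax length is
$$L_n(\delta)=\inf_{\hat C}\ \sup_{P\in\mathcal P_n(\delta)}\ \sup_{x^\top\Sigma^{-1}x\le p}E\operatorname{Leb}\big(\hat C(x)\big).$$
The infimum is over conditionally valid bands. They need not be intervals and may use $\sigma,r,\delta$.

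The probability averages over the training sample. The bound $x^\top\Sigma^{-1}x\le p$ is the size of a typical test point. Validity at every $x$ is a property of the oracle band $x^\top\beta\pm z_\alpha\sigma$. It is stronger than the asymptotic notion in CPMD, which exempts a set of test points of small probability.

Let $F$ be the Marchenko–Pastur limit of the spectrum of the $n\times n$ matrix $\mathbf X\mathbf X^\top/n$ when $\Sigma=I$. It has a density on $[\lambda_-,\lambda_+]$, where $\lambda_\pm=(\sqrt\gamma\pm1)^2$, and mass $(1-\gamma)_+$ at zero.

### 2.2 Conformal prediction

We use the split form of conformal prediction.

**Proposition 1** (Vovk et al., 2005; Lei et al., 2018). *Fit $\hat\mu$ and $\hat s>0$ on one part of the sample. Let $\hat q$ be the $\lceil(1-\alpha)(n_c+1)\rceil$-th smallest score $|Y_i-\hat\mu(X_i)|/\hat s(X_i)$ among the other $n_c$ observations, or $\infty$ if this rank exceeds $n_c$. If the $n+1$ pairs are exchangeable, then $\hat\mu(X_{n+1})\pm\hat q\,\hat s(X_{n+1})$ contains $Y_{n+1}$ with probability at least $1-\alpha$.*

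## 3 Optimal model-aware debiasing

Define $v_0>0$ and $v_1,v_2,\dots$ by
$$v_0=\sigma^2+\frac{r^2\gamma v_0}{r^2+\gamma v_0},\qquad v_k=\sigma^2+\gamma v_{k-1}.\tag{1}$$
Here $v_0$ is the familiar limiting prediction error of optimally tuned ridge regression when $\Sigma=I$ and $|\beta|=r$. The sequence increases strictly. Its limit is $\sigma^2/(1-\gamma)$ if $\gamma<1$ and $\infty$ otherwise.

**Theorem 1.** *Assume A3. Let $a>0$ and the integer $k\ge1$ satisfy $(k-1)a<\frac12<ka$. Then*
$$L_n(n^{-a})\longrightarrow2z_\alpha\sqrt{v_k},\qquad v_k=\sigma^2(1+\gamma+\dots+\gamma^{k-1})+\gamma^kv_0 .$$

A test point has norm about $\sqrt p$, so the bias in its direction must be $o(n^{-1/2})$. After $k$ rounds of correction the bias is $O(\delta^k)$. Theorem 1 says that no procedure can avoid the variance added by any of these rounds.

For $\gamma>1$ and $\delta\in(0,1)$, put $h_\delta=(\gamma-\delta)(1-\delta)/\delta$ and
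$$\omega(\gamma,\delta)=\frac{\int_0^{\lambda_-}\{(\lambda+h_\delta)(\lambda_--\lambda)(\lambda_+-\lambda)\}^{-1/2}\,d\lambda}{\int_{-h_\delta}^{\lambda_-}\{(\lambda+h_\delta)(\lambda_--\lambda)(\lambda_+-\lambda)\}^{-1/2}\,d\lambda}\in(0,1).\tag{2}$$

**Theorem 2.** *Assume A3 and fix $\delta\in(0,1)$.*

1. *If $\gamma<1$, then $L_n(\delta)\to2z_\alpha\sigma/\sqrt{1-\gamma}$. The least squares interval attains this limit.*
2. *If $\gamma=1$, then $L_n(\delta)\to\infty$ and $L_n(\delta)=n^{o(1)}$.*
3. *If $\gamma>1$, then $L_n(\delta)=n^{\omega(\gamma,\delta)/2+o(1)}$.*

The limit in part 1 depends on neither $\delta$ nor $r$. Knowing the covariance to one percent, together with any fixed bound on the signal, is asymptotically worth nothing in the minimax sense.

The same proofs apply to confidence intervals.

**Corollary 1.** *Replace $Y_{n+1}$ by $x^\top\beta$ in Definition 1. Then Theorems 1 and 2 hold with $\gamma v_{k-1}$ in place of $v_k$, and with limit $2z_\alpha\sigma\sqrt{\gamma/(1-\gamma)}$ in Theorem 2(1). For $\gamma>1$ and fixed $\delta$, the minimax root mean squared error for one coefficient is $n^{-(1-\omega(\gamma,\delta))/2+o(1)}$.*

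### 3.1 Conformalized ridge regression with $k$ rounds of debiasing

Let $S=\mathbf X^\top\mathbf X/n$ and $K=\mathbf X\mathbf X^\top/n$. For distinct penalties $h_1,\dots,h_k>0$, define
$$\hat\beta_j=(S+h_j)^{-1}\frac{\mathbf X^\top\mathbf y}{n},\qquad\hat m_j=\frac{\operatorname{tr}(K+h_j)^{-1}}n,\qquad\hat u_j=\frac{\hat m_j}{1+\hat m_j},\qquad\hat\ell_j=\prod_{i\ne j}\frac{1-\hat u_i}{\hat u_j-\hat u_i}.\tag{3}$$
Under the working model, $\hat\beta_j$ shrinks $\beta$ by about the factor $\hat u_j$. Dividing by $\hat u_j$ is the first round of debiasing. The Lagrange weights $\hat\ell_j$ supply the other $k-1$ rounds by extrapolating to the shrinkage factor $u=1$. Set
$$\tilde\beta=\sum_j\frac{\hat\ell_j}{\hat u_j}\hat\beta_j,\qquad g(x)=\sum_j\frac{\hat\ell_j}{\hat u_j}\frac{x^\top S(S+h_j)^{-1}x}{|x|^2},\qquad\hat\mu(x)=\frac{x^\top\tilde\beta}{g(x)},\tag{4}$$
with $\hat\mu(x)=0$ where this is undefined. The scale is $\hat s(x)^2=\hat\sigma^2+|x|^2\hat v/n$, where
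$$\hat v=\frac1n\Big|\sum_j\frac{\hat\ell_j}{\hat m_j}(K+h_j)^{-1}\mathbf y\Big|^2,\qquad\hat\sigma^2=\max\Big\{\frac{(1+p/n)|\mathbf y|^2-\mathbf y^\top K\mathbf y}{n},\ \frac1n\Big\}.\tag{5}$$
The estimator $\hat\sigma^2$ is essentially that of Dicker (2014).

---

**Algorithm 1** Conformalized ridge regression with $k$ rounds of debiasing

**Input:** the data, the level $\alpha$, and distinct penalties $h_1,\dots,h_k$.

1. Reserve $\lceil\sqrt n\rceil$ observations for calibration.
2. Compute $\hat\mu$ and $\hat s$ from the other observations by (3)–(5), with their number in place of $n$.
3. Compute $\hat q$ as in Proposition 1.

**Output:** $\hat C(x)=\hat\mu(x)\pm\hat q\,\hat s(x)$.

---

**Theorem 3.** *Algorithm 1 has the following properties.*

1. *For any exchangeable data, $P(Y_{n+1}\in\hat C(X_{n+1}))\ge1-\alpha$.*
2. *Under A3, if $\sqrt n\,\delta_n^k\to0$, then*
$$\liminf_n\ \inf_{P\in\mathcal P_n(\delta_n)}\ \inf_{x}P\big(Y_{n+1}\in\hat C(x)\mid X_{n+1}=x\big)\ge1-\alpha .$$
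3. *In the setting of part 2, fix $\varepsilon>0$. Take $h_1=\gamma\sigma^2/r^2$ and sufficiently large constants $h_2,\dots,h_k$. Then, with probability tending to one uniformly in $P$, the width is at most $2z_\alpha\sqrt{v_k}+\varepsilon$ at all $x$ with $x^\top\Sigma^{-1}x\le p$.*

Neither validity statement requires knowledge of $\sigma$ or $r$.

## 4 Numerical values

The table evaluates our formulas for $\sigma=r=1$; it does not report simulations. Entries are limiting lengths divided by the oracle length. The first numerical column is $\sqrt{v_0}$, which ridge regression achieves when $\Sigma=I$ and only marginal coverage is required.

| $\gamma$ | marginal | $a>\frac12$ | $\frac14<a<\frac12$ | $\frac16<a<\frac14$ | fixed $\delta$ |
|---|---|---|---|---|---|
| 0.5 | 1.19 | 1.31 | 1.36 | 1.39 | 1.41 |
| 1 | 1.27 | 1.62 | 1.90 | 2.15 | $\infty$ |
| 2 | 1.33 | 2.14 | 3.18 | 4.61 | $\infty$ |

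For $\gamma=2$ and $\delta=\frac12$, formula (2) gives $\omega\approx0.22$. The minimax length then grows roughly like $n^{0.11}$, and a coefficient can be estimated at a rate of roughly $n^{-0.39}$.

## 5 Conclusion

In proportional dimension without sparsity, the accuracy of the model information fixes the number of debiasing rounds. Each round has an unavoidable cost, given by (1). Finite-sample conformal coverage adds nothing to the limiting length.

The lower bounds hold for every model that contains our Gaussian class, while the upper bounds use Gaussianity. At the boundary values $a=1/(2k)$ we only know, by monotonicity, that the limit points of $L_n$ lie between the two adjacent steps. The estimator used for Theorem 2(3) takes quasi-polynomial time as written. We leave open a polynomial-time version and the removal of the factor $n^{o(1)}$.

## A Lemmas and proofs

Assumption A3 is in force throughout. Define
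$$m(h)=\int\frac{dF}{\lambda+h},\qquad\psi_h(\lambda)=\frac1{m(h)(\lambda+h)},\qquad\mathcal V_t(\psi)=\int\Big(\sigma^2+\frac{t^2\lambda}\gamma\Big)\psi^2\,dF .$$
The relation $h=(1-u)(1-\gamma u)/u$ is a decreasing bijection between $u\in(0,\min(1,1/\gamma))$ and $h\in(0,\infty)$. Given penalties $h_j$, let $u_j$ be the corresponding values. Let $\ell_j$ be the weights in (3) computed from the $u_j$, and put $\psi=\sum_j\ell_j\psi_{h_j}$.

**Lemma 1.**

(a) *$m(h)=u/(1-u)$ and $\int\lambda(\lambda+h)^{-1}dF=\gamma u$.*

(b) *There is a polynomial $P_k$ of degree at most $k-1$ with $P_k(0)=1$ and $\int P_k^2\,(\sigma^2+r^2\lambda/\gamma)^{-1}dF=1/v_{k-1}$.*

(c) *If $h_1=\gamma\sigma^2/r^2$, then $\mathcal V_r(\psi)\to v_{k-1}$ as $h_2,\dots,h_k\to\infty$.*

*Proof.* The classical orthogonal polynomials of $F$ are
$$Q_0=1,\qquad Q_1=\gamma-\lambda,\qquad Q_{i+1}=(1+\gamma-\lambda)Q_i-\gamma Q_{i-1}.$$
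They satisfy $\int Q_i^2\,dF=Q_i(0)=\gamma^i$. The recurrence gives $(\lambda+h)\sum_iu^iQ_i=(1-u)/u$ in $L^2(F)$. Dividing by $\lambda+h$ and integrating proves (a) and shows that $\psi_h=\sum_iu^iQ_i$. The recurrence also gives
$$\mathcal V_r\Big(\sum_ic_iQ_i\Big)=\sum_{i\ge0}\gamma^i\big\{\sigma^2c_i^2+r^2(c_i-c_{i+1})^2\big\}.\tag{6}$$

Take $h=\gamma\sigma^2/r^2$, so that the weight in $\mathcal V_r$ is $r^2(\lambda+h)/\gamma$. Then $\mathcal V_r(\psi_h)=r^2(1-u)/(\gamma u)$. This number solves the first equation in (1), so it equals $v_0$.

By (6), prepending a $1$ to a sequence with $c_0=1$ changes its value from $v$ to $\sigma^2+\gamma v$. Hence the filter $\psi^*$ with coefficients $c_i^*=u^{(i-k+1)_+}$ has $\mathcal V_r(\psi^*)=v_{k-1}$.

Since $c_i^*=1$ for $i<k$, we have $\int\psi^*P\,dF=P(0)$ for every polynomial $P$ of degree less than $k$. Also $\psi^*$ is a multiple of $\psi_h$ plus a polynomial of degree at most $k-2$. Therefore $P_k=(\sigma^2+r^2\lambda/\gamma)\psi^*/v_{k-1}$ is a polynomial of degree at most $k-1$. It satisfies $P_k(0)=\int\psi^*P_k\,dF=1$, and (b) follows.

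For (c), the $i$-th coefficient of $\psi$ is $c_i=\sum_j\ell_ju_j^i$. This is the value at $1$ of the polynomial that interpolates $u\mapsto u^i$ at the nodes. Write that polynomial in Newton's form with nodes ordered $u_2,\dots,u_k,u_1$. As $u_2,\dots,u_k\to0$, this gives $c_i\to c_i^*$ and $|c_i|\le C(i+1)^ku_1^i$. Since $\gamma u_1^2<1$, dominated convergence in (6) proves (c). $\square$

**Lemma 2.** *The following hold uniformly over $\mathcal P_n(\delta_n)$ when $\delta_n\to0$.*

(a) *Fix $h>0$, define $\hat u$ as in (3), and let $D=I-\Sigma$. For deterministic vectors $b,b'$,*
$$b^\top S(S+h)^{-1}b'=\hat u\,b^\top\Sigma(I-\hat uD)^{-1}b'+O_P(|b||b'|/\sqrt n).$$

(b) *For continuous $f$ on $[0,\infty)$, $\ \mathbf y^\top f(K)\mathbf y/n=\int f(\lambda)(\sigma^2+|\beta|^2\lambda/\gamma)\,dF+o_P(1)$.*

*Proof.* (a) Take $\Sigma=\operatorname{diag}(s_j)$ and $\mathbf X=G\Sigma^{1/2}$, where $G$ is standard Gaussian with columns $G_j$. Since $\|\mathbf X(S+h)^{-1}\|\le\sqrt{n/h}$, the left side is a $C|b||b'|/\sqrt n$-Lipschitz function of $G$. Its variance is therefore $O(|b|^2|b'|^2/n)$. In the same way $\hat m$ has variance $O(1/n)$.

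The matrix $E\,S(S+h)^{-1}$ is diagonal, by symmetry under sign changes of columns. By the Sherman–Morrison formula, its $j$-th entry is $E[s_jq_j/(1+s_jq_j)]$. Here $q_j=G_j^\top(K^{(j)}+h)^{-1}G_j/n\ge0$, and $K^{(j)}$ omits column $j$. Conditioning on $K^{(j)}$ gives $E|q_j-E\hat m|=O(n^{-1/2})$. It remains to use the identity $s\hat m/(1+s\hat m)=s\hat u/(1-\hat u(1-s))$.

(b) Since $\|\mathbf X-G\|/\sqrt n\to0$ in probability, we may take $\Sigma=I$. By rotation invariance, $\beta^\top Sf(S)\beta=|\beta|^2p^{-1}\operatorname{tr}Sf(S)+o_P(1)$. The noise term is $\sigma^2\operatorname{tr}f(K)/n+o_P(1)$, and the cross term is $o_P(1)$. Now apply the Marchenko–Pastur law. $\square$

**Lemma 3.** *Suppose $\sqrt n\,\delta_n^k\to0$. Uniformly over $\mathcal P_n(\delta_n)$ and $x\ne0$, we have $g(x)=1+o_P(1)$ and*
$$\frac{\sqrt n}{|x|}\big(\hat\mu(x)-x^\top\beta\big)=\mathcal V_{|b|}(\psi)^{1/2}\,\mathcal N+o_P(1).$$
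*Here $b$ is the projection of $\beta$ on $x^\perp$, and $\mathcal N\sim N(0,1)$.*

*Proof.* We may assume $\delta=\delta_n\ge1/n$. Put $e=x/|x|$, $\theta=e^\top\beta$ and $w=\mathbf Xe$. Let $Z$ be the design restricted to $e^\perp$, with row covariance $\Sigma_Z=I-D$. Gaussian regression gives
$$w=Z\pi+\kappa\xi,\qquad y_0:=\mathbf y-\theta w=Zb+\boldsymbol\epsilon .$$
Here $\xi\sim N(0,I_n)$ is independent of $(Z,\boldsymbol\epsilon)$, and $\|D\|$, $|\pi|$ and $1-\kappa^2$ are all $O(\delta)$.

Fix $j$. Write $u=\hat u_j$, $M=(ZZ^\top/n+h_j)^{-1}$ and $q=w^\top Mw/n$. Note that $\operatorname{tr}M/n=\hat m_j+O(1/n)$. The Sherman–Morrison formula gives
$$e^\top S(S+h_j)^{-1}e=\frac q{1+q},\qquad e^\top\hat\beta_j-\theta\frac q{1+q}=\frac{w^\top My_0}{n(1+q)}.\tag{7}$$
Lemma 2(a), applied to $Z$, gives
$$(1-u)(1+q)=H(u)+O_P(n^{-1/2}),$$
$$w^\top My_0/n=\kappa\,\xi^\top My_0/n+u\,\pi^\top\Sigma_Z(I-uD)^{-1}b+O_P(\delta/\sqrt n),$$
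where
$$H(u)=1-(1-\kappa^2)u+u(1-u)\,\pi^\top\Sigma_Z(I-uD)^{-1}\pi .$$
In particular $q/(1+q)=u+o_P(1)$. Since $\hat u_j\to u_j$, the weights $\hat\ell_j$ converge to $\ell_j$. They sum to one, so $g(x)\to1$. The same expansions give
$$\frac{w^\top My_0}{nu(1+q)}=\frac{\xi^\top My_0}{n\,m(h_j)}+\Gamma(u)+o_P(n^{-1/2}),\qquad\Gamma(u)=\frac{(1-u)\,\pi^\top\Sigma_Z(I-uD)^{-1}b}{H(u)}.\tag{8}$$

The function $\Gamma$ is deterministic, does not depend on $j$, and vanishes at $1$. For a small constant $c>0$, it is analytic and uniformly bounded on the complex disc $|u|\le c/\delta$, because $|H-1|\le\frac12$ there. Cauchy's estimate gives $\Gamma^{(k)}=O(\delta^k)$ on $[0,1]$. The Lagrange remainder formula then yields
$$\sum_j\hat\ell_j\Gamma(\hat u_j)=\Gamma(1)+O(\delta^k)=o(n^{-1/2}).$$
By (4), (7) and (8), the left side in the lemma is $\xi^\top\psi(ZZ^\top/n)y_0/\sqrt n+o_P(1)$. Given $(Z,\boldsymbol\epsilon)$, the first term is centred Gaussian. By Lemma 2(b), its variance is $\mathcal V_{|b|}(\psi)+o_P(1)$. $\square$

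The next two lemmas supply all the lower bounds. For nodes $d_l\ge0$ that stay below and bounded away from $\min(1,\gamma)$, define
$$t_l=\frac{d_l}{1-d_l},\qquad q_l=\gamma-d_l,\qquad f_l(\lambda)=\frac{\lambda}{q_l+t_l\lambda}.$$

**Lemma 4.** *Take $M=O(\log n)$ such nodes. Draw $U=(U_1,\dots,U_M)$, with columns in $\mathbb R^{p-1}$, from the density proportional to*
$$\det(\Theta)^{-n/2}\exp\Big(-\frac n2\sum_lq_l|U_l|^2\Big),\qquad\Theta=I+\sum_lt_lU_lU_l^\top .$$
*Given $U$, let $Z$ have $n$ independent $N(0,\Theta^{-1})$ rows. Put $K_Z=ZZ^\top/n$.*

(a) *Given $Z$, the vectors $ZU_l$ are independent, with laws $N(0,f_l(K_Z))$.*

(b) *The spectral distribution of $K_Z$ tends to $F$ in probability. With probability tending to one, its spectrum lies in a deterministic interval $\mathcal I_n\subset[0,\infty)$. This interval tends to $[\lambda_-,\lambda_+]$ if $\gamma>1$, and to $[0,\lambda_+]$ otherwise.*

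(c) *$\|U^\top U-I\|\to0$ in probability.*

*Proof.* Let $S_Z=Z^\top Z/n$. The determinants in the prior and the likelihood cancel, so the joint density is proportional to
$$\exp\Big(-\tfrac12\|Z\|_F^2-\tfrac n2\sum_lU_l^\top(q_l+t_lS_Z)U_l\Big).$$
Given $Z$, the $U_l$ are therefore independent centred Gaussians with covariances $V_l=(q_l+t_lS_Z)^{-1}/n$. Since $ZV_lZ^\top=f_l(K_Z)$, part (a) follows.

Relative to the standard Gaussian law $P_0$, the density of $Z$ is proportional to $\prod_l\det(q_l+t_lS_Z)^{-1/2}$. Its logarithm has gradient $-\sum_lt_lZV_l$, whose Frobenius norm is $O(M)$. By Gaussian concentration, the normalized density has second moment at most $e^{CM^2}$. Thus every event $\mathcal E$ has probability at most $e^{CM^2}P_0(\mathcal E)^{1/2}$. Under $P_0$, fixed deviations of the spectral distribution, and fixed excursions of the spectrum beyond the limiting interval, have probability at most $e^{-cn}$. This proves (b).

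Given $Z$, each entry of $U^\top U$ has variance $O(1/n)$, and the mean of this matrix is $\operatorname{diag}(\operatorname{tr}V_l)$. For $d_l>0$, the penalty $q_l/t_l$ corresponds to $u=d_l/\gamma$. So Lemma 1(a) gives $\int t_lf_l\,dF=d_l$, which also holds for $d_l=0$. The functions $t_lf_l$ are uniformly bounded and uniformly Lipschitz. Hence, uniformly in $l$,
$$\operatorname{tr}V_l=\frac1{q_l}\Big(\frac{p-1}n-\frac1n\operatorname{tr}t_lf_l(K_Z)\Big)=\frac{\gamma-d_l}{q_l}+o_P(1)=1+o_P(1).$$
Since $M^2/n\to0$, part (c) follows. $\square$

**Lemma 5.** *Fix $\varepsilon>0$ and $0<r_0<r$. For each $n$, take $N=O(\log n)$ nodes $d_l\le(1-\varepsilon)\delta_n$ as above, real numbers $\mu_l$, and $\tau>0$. Put*
$$\rho=1+\sum_l\mu_lf_l,\qquad V=\sigma^2+\frac{r_0^2}N\sum_lf_l,\qquad\|\rho\|=\sup_{\mathcal I_n}|\rho| .$$
*Let $Z$ be as in Lemma 4, with each node used twice. Suppose that*
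$$\tau\log^2n\to0,\qquad n\tau^2\|\rho\|^2=O(1),\qquad N\tau\log n\,\max_l|\mu_l|=o(\delta_n),\tag{9}$$
*and that $\tau^2\operatorname{tr}(\rho^2/V)(K_Z)$ tends in probability to a constant $J$. Then*
$$L_n(\delta_n)\ge(2z_\alpha-o(1))\,s_n,\qquad s_n^2=\sigma^2+\frac{p\tau^2}{1+J}.$$

*Proof.* **The prior.** Call the latent vectors $U_l,U_l'$ for $l\le N$. Independently, draw $\theta\sim N(0,\tau^2)$ conditioned on $|\theta|\le\tau\log n$. Set
$$b_l=\Big(\frac{r_0^2}N+\theta^2\mu_l\Big)^{1/2},\qquad\pi_l=\frac{\theta\mu_l}{b_l},\qquad\pi_*=\frac{\sqrt{2N}}{r_0}\,\tau\log n\,\max_l|\mu_l| .$$
By (9), for large $n$ we have $b_l^2\ge r_0^2/(2N)$ and hence $|\pi_l|\le\pi_*$. Also $\eta:=2\pi_*\sqrt N=o(\delta_n)$. Define
$$b=\sum_lb_lU_l,\qquad\pi=\sum_l\Big(\pi_lU_l+\sqrt{\pi_*^2-\pi_l^2}\;U_l'\Big),$$
$$w=Z\pi+\xi,\qquad\mathbf y=\theta\xi+Zb+\boldsymbol\epsilon,$$
with independent $\xi\sim N(0,I_n)$ and $\boldsymbol\epsilon\sim N(0,\sigma^2I_n)$.

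Take $\mathbf X=(w,Z)/(1+\eta)$. Given the latent variables, this is a Gaussian linear model with i.i.d. rows and $\beta=(1+\eta)(\theta,\,b-\theta\pi)$. By Lemma 4(c), $|\beta|\to r_0$ in probability, and $|\pi|\le\eta$ with probability tending to one. When $|\pi|\le\eta$, the eigenvalues of $\Sigma$ are at most $1$ and at least
$$\Big(\frac{1-\eta}{1+\eta}\Big)^2\|\Theta\|^{-1}\ge1-4\eta-(1+o_P(1))\max_ld_l .$$
The prior thus gives $\mathcal P_n(\delta_n)$ mass $1-o(1)$.

Use the deterministic test point $x=\sqrt p\,e_1/(1+\eta)$. It satisfies $x^\top\Sigma^{-1}x=p$, and its response is $Y_{n+1}=\sqrt p\,\theta+\epsilon_{n+1}$.

**The posterior.** By Lemma 4(a), given $(Z,\theta)$, the pair $(w,\mathbf y)$ is centred Gaussian. In the eigenbasis of $K_Z$ it splits into independent pairs with covariance
$$\begin{pmatrix}A&\theta\rho\\ \theta\rho&V+\theta^2\rho\end{pmatrix}(\lambda_i),\qquad A=1+\pi_*^2\sum_lf_l\ge1 .$$
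So $(Z,w)$ is independent of $\theta$. Given $(Z,w,\theta)$, the vector $\mathbf y$ has mean $\theta(\rho/A)(K_Z)w$ and covariance $(V+\theta^2\rho-\theta^2\rho^2/A)(K_Z)$.

Replace this covariance by $V(K_Z)$. When the spectrum lies in $\mathcal I_n$, the Kullback–Leibler cost is $O(n\theta^4(\|\rho\|^2+\|\rho\|^4))$, which is $o(1)$ by (9). Then remove the truncation of $\theta$. The resulting *ideal* joint law of the data and $Y_{n+1}$ is within $o(1)$ in total variation of their law under the prior restricted to $\mathcal P_n(\delta_n)$.

In the ideal model the posterior of $\theta$ is Gaussian, with precision
$$\tau^{-2}+\sum_i\chi_i\,\frac{\rho^2}{AV}(\lambda_i).$$
Given $Z$, the $\chi_i$ are independent $\chi^2_1$ variables. By (9) and Chebyshev's inequality, the precision is at most $\tau^{-2}(1+J+o_P(1))$. Given the data, $Y_{n+1}$ is therefore Gaussian with standard deviation at least $(1-o_P(1))s_n$.

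**The length.** Fix $c\in(0,1)$ and let $G(t)=2\Phi(t/(2cs_n))-1$. This function is bounded, increasing and concave on $[0,\infty]$. A set of measure $t$ has probability at most $G(t)$ under any Gaussian law with standard deviation at least $cs_n$.

Let $\hat C$ be conditionally valid, with worst-case expected length $L$. Passing to the ideal law and back gives
$$1-\alpha\le E\,G\big(\operatorname{Leb}\hat C(x)\big)+o(1)\le G(L)+o(1).$$
The expectation is under the restricted prior, and the $o(1)$ does not depend on $\hat C$. Let $c\uparrow1$. $\square$

Now fix $R>1$ and a nondegenerate compact interval $\mathcal J\subset[0,1)$. Put
$$\phi(\zeta,d)=\frac{R(\zeta-d)}{R^2-d\zeta}.$$
Let $\omega_{R,\mathcal J}$ be the harmonic measure of $\mathcal J$, seen from $\zeta=1$, in the domain $\{|\zeta|<R\}\setminus\mathcal J$.

We use the classical Green equilibrium theorem (Saff & Totik, 1997, Section II.5). A unique probability measure $\nu$ on $\mathcal J$ minimizes $-\iint\log|\phi|\,d\nu\,d\nu$, and the minimum $W$ is finite and positive. The potential $-\int\log|\phi(\zeta,d)|\,d\nu(d)$ equals $W$ on $\mathcal J$ and $W\omega_{R,\mathcal J}$ at $\zeta=1$.

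**Lemma 6.**

(a) *There are distinct $d_1,\dots,d_N\in\mathcal J$, with $N=O(\log n)$, such that $B(\zeta)=\prod_l\phi(\zeta,d_l)$ satisfies*
$$\min_l|B'(d_l)|\ge cn^{-1/2},\qquad\max_{\mathcal J}|B|\le n^{-1/2+o(1)},\qquad B(1)=n^{-\omega_{R,\mathcal J}/2+o(1)} .$$

(b) *The number $\omega_{R,\mathcal J}$ is continuous in $R$ and in the endpoints of $\mathcal J$. It tends to $0$ as $R\downarrow1$. It equals (2) when $R=\sqrt\gamma$ and $\mathcal J=[0,\delta]$.*

*Proof.* (a) Take $N=\lfloor\log n/(2W)\rfloor$ and Fekete points, that is, points maximizing $\prod_{i<j}|\phi(d_i,d_j)|$. Each $d_l$ maximizes $\prod_{j\ne l}|\phi(\cdot,d_j)|$ on $\mathcal J$. The $\nu$-average of the logarithm of this product is $-(N-1)W$. So its value at $d_l$ is at least $e^{-(N-1)W}$, which gives the first bound.

Summing the logarithms over $l$ and truncating the kernel shows that every weak limit of the empirical measures of the nodes has energy at most $W$. These measures therefore converge to $\nu$, which gives the third claim.

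The kernel $\min(-\log|\phi|,T)$ is continuous on $\mathcal J^2$, so its empirical potentials converge uniformly on $\mathcal J$. By Dini's theorem, their limits increase uniformly to $W$ as $T\to\infty$. This gives the second bound.

(b) The map
$$\lambda(\zeta)=1+R^2-\zeta-R^2/\zeta\tag{10}$$
sends the slit disc conformally onto the complement of the two real arcs $[(R-1)^2,(R+1)^2]$ and $\lambda(\mathcal J)$. It sends $1$ to $0$, which lies between them. The Schwarz–Christoffel integral maps the upper half-plane onto a rectangle with these arcs as opposite sides. By reflection symmetry, the harmonic measure is linear on the rectangle. It is thus a ratio of elliptic integrals whose branch points are the endpoints of the arcs. All three claims follow, since $\lambda([0,\delta])=[-\infty,-h_\delta]$ when $R^2=\gamma$. $\square$

**Lemma 7.** *Assume A1 and A2, and let $R>1$ and $\limsup p/n'<R^2$. Let $c(\zeta)=\sum_jc_j\zeta^j$ be a real polynomial of degree $O(\log n')$. With $A_i=I-X_iX_i^\top$, define*
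$$\hat c=\sum_jc_j\operatorname{avg}\big(A_{i_1}\cdots A_{i_j}\big),$$
*where the average is over ordered tuples of distinct indices in $\{1,\dots,n'\}$. Then $E\hat c=c(I-\Sigma)$, and for deterministic $x,b$,*
$$\operatorname{Var}(x^\top\hat c\,b)\le\frac C{n'}|x|^2|b|^2\max_{|\zeta|=R}|c(\zeta)|^2 .$$

*Proof.* Put $D=I-\Sigma$, $\bar A_i=A_i-D$ and $G=(\zeta-D)^{-1}$. Expanding $A_i=D+\bar A_i$ and using Cauchy's formula gives
$$\hat c=c(D)+\sum_{q=1}^{\deg c}\frac1{2\pi i}\oint_{|\zeta|=R}c(\zeta)\,T_q(\zeta)\,d\zeta,\qquad T_q=\operatorname{avg}\big(G\bar A_{i_1}G\cdots\bar A_{i_q}G\big).$$
Each $T_q$ has mean zero. On the circle, $\|G\|\le1/(R-1)$ and $\|\Sigma G\|\le\max_{0\le d\le1}(1-d)/(R-d)=1/R$.

In $E|x^\top T_qb|^2$, only pairs of tuples with the same index set contribute. Apply the identity
$$E(\bar A_i)_{st}(\bar A_i)_{s't'}=\Sigma_{ss'}\Sigma_{tt'}+\Sigma_{st'}\Sigma_{ts'} .$$
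The result is $1/\{n'(n'-1)\cdots(n'-q+1)\}$ times a sum over the $2^qq!$ ways of gluing the two chains. Each term is a product of two bilinear forms and one trace for each closed loop. It contains $2(q-1)$ interior factors, each equal to $\Sigma G$ or its conjugate. Its modulus is therefore at most $C|x|^2|b|^2R^{-2(q-1)}p^{\#\text{loops}}$.

To count loops, number the index slots of a chain $1,\dots,2q$. Close the chain with the perfect matching $\mathfrak m=\{(2,3),(4,5),\dots,(2q,1)\}$. A gluing carries the second chain's copy of $\mathfrak m$ to a perfect matching $\mathfrak m'$ of the first chain's slots. The gluing is determined by $\mathfrak m'$ and the image of one slot, so each $\mathfrak m'$ arises at most $2q$ times.

The cycle of $\mathfrak m\cup\mathfrak m'$ through the added edge $(2q,1)$ is not a closed loop. Moreover, by Wick's formula for $E(\chi^2_p)^q$,
$$\sum_{\mathfrak m'}p^{\#\text{cycles}(\mathfrak m\cup\mathfrak m')}=p(p+2)\cdots(p+2q-2).$$
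Hence the sum of $p^{\#\text{loops}}$ over all gluings is at most $2q(p+2q)^{q-1}$, and
$$E|x^\top T_qb|^2\le\frac{Cq}{n'}|x|^2|b|^2\Big(\frac{p+2q}{R^2(n'-q)}\Big)^{q-1}.$$
For large $n'$, the ratio in parentheses is at most a constant less than one. Minkowski's inequality completes the proof. $\square$

## B Proofs of theorems

*Proof of Theorem 1.* **Upper bound.** Fix $\varepsilon>0$ and consider the band
$$\hat\mu(x)\pm(z_\alpha+\varepsilon)\big(\sigma^2+|x|^2\mathcal V_r(\psi)/n\big)^{1/2}.$$
We have $\sqrt n\,\delta_n^k\to0$ and $\mathcal V_{|b|}(\psi)\le\mathcal V_r(\psi)$. By Lemma 3, the band is conditionally valid for all large $n$. If $x^\top\Sigma^{-1}x\le p$, then $|x|^2\le p$. Letting $\varepsilon\downarrow0$ and using Lemma 1(c) gives
$$\limsup_nL_n\le2z_\alpha(\sigma^2+\gamma v_{k-1})^{1/2}=2z_\alpha\sqrt{v_k}.$$

**Lower bound.** Let $P_k$ be as in Lemma 1(b). If $k=1$, take $N=1$, $d_1=0$ and $\mu_1=0$, so that $\rho=P_1=1$.

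If $k\ge2$, take $N=k-1$ and $d_l=(l-1)\delta_n/k$. Then $q_lf_l(\lambda)=\lambda/(1+\kappa_l\lambda)$ with $\kappa_l=t_l/q_l$. The $\kappa_l$ tend to zero, and their spacings are of order $\delta_n$. The divided difference of $\kappa\mapsto\lambda/(1+\kappa\lambda)$ over $\kappa_1,\dots,\kappa_j$ is
$$\frac{(-1)^{j-1}\lambda^j}{\prod_{l\le j}(1+\kappa_l\lambda)} .$$
This is a linear combination of $f_1,\dots,f_j$ with coefficients $O(\delta_n^{-(j-1)})$, and it tends to $(-1)^{j-1}\lambda^j$. So we can choose $\mu_l=O(\delta_n^{-(k-2)})$ such that $\rho\to P_k$ locally uniformly on $[0,\infty)$.

In both cases take $\tau=T/\sqrt n$ with $T$ fixed. Conditions (9) hold because $(k-1)a<\frac12$. By Lemma 4(b),
$$J=T^2\int\frac{P_k^2}{\sigma^2+r_0^2\lambda/\gamma}\,dF .$$
Apply Lemma 5, then let $T\to\infty$ and $r_0\uparrow r$. By Lemma 1(b), $\liminf_nL_n\ge2z_\alpha(\sigma^2+\gamma v_{k-1})^{1/2}$. $\square$

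*Proof of Theorem 2.* For each $a>0$ we have $\mathcal P_n(n^{-a})\subset\mathcal P_n(\delta)$ for large $n$. Theorem 1 therefore gives $\liminf_nL_n(\delta)\ge2z_\alpha\sup_k\sqrt{v_k}$. This proves the lower bound in part 1 and the divergence in part 2.

For $\gamma<1$, the interval
$$x^\top\hat\beta_{\rm LS}\pm z_\alpha\sigma\{1+x^\top(\mathbf X^\top\mathbf X)^{-1}x\}^{1/2}$$
is exactly valid. Since $E(\mathbf X^\top\mathbf X)^{-1}=\Sigma^{-1}/(n-p-1)$, Jensen's inequality completes part 1.

**Upper bound for $\gamma\ge1$.** Fix $R>\sqrt\gamma$. Take $B$ from Lemma 6 with $\mathcal J=[0,\delta]$, and write $\omega'=\omega_{R,\mathcal J}$. We have $|B|=1$ on $|\zeta|=R$. On a fixed larger disc, $B$ is analytic and bounded by $n^{O(1)}$. So a Taylor polynomial of degree $O(\log n)$ approximates $B$ within $1/n$ on $|\zeta|\le R$. Dividing it by its value at $1$ gives a real polynomial $\tilde B$ with
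$$\tilde B(1)=1,\qquad\max_{[0,\delta]}|\tilde B|\le n^{(\omega'-1)/2+o(1)},\qquad\max_{|\zeta|=R}|\tilde B|\le n^{\omega'/2+o(1)} .$$
The polynomial $c(\zeta)=(1-\tilde B(\zeta))/(1-\zeta)$ obeys the same bound on the circle.

Choose $\varepsilon\in(0,1)$ with $\gamma/(1-\varepsilon)<R^2$. Compute $\hat c$ of Lemma 7 from the first $n'=\lfloor(1-\varepsilon)n\rfloor$ observations. Let $\hat b$ be the average of $X_iY_i$ over the others. Then $E\hat b=\Sigma\beta$, $\|\operatorname{Cov}\hat b\|=O(1/n)$ and $E|\hat b|^2=O(1)$.

The estimator $\check\beta=\hat c\,\hat b$ has mean $\beta-\tilde B(I-\Sigma)\beta$. Conditioning on $\hat b$ and using Lemma 7 gives
$$E(x^\top\check\beta-x^\top\beta)^2\le|x|^2\Big(r^2\max_{[0,\delta]}|\tilde B|^2+\frac Cn\max_{|\zeta|=R}|c|^2\Big)\le|x|^2n^{\omega'-1+o(1)},\tag{11}$$
uniformly over $\mathcal P_n(\delta)$. Markov's inequality now gives a conditionally valid band whose length is at most $n^{\omega'/2+o(1)}$ for $|x|^2\le p$. Let $R\downarrow\sqrt\gamma$ and use Lemma 6(b).

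**Lower bound for $\gamma>1$.** Fix a small $\varepsilon>0$. Apply Lemma 6 with $R=\sqrt\gamma$ and $\mathcal J=[\varepsilon\delta,(1-\varepsilon)\delta]$, and write $\omega'=\omega_{R,\mathcal J}$. Since $B(\gamma/\zeta)=1/B(\zeta)$, there is a real rational function $T$ with
$$T(\lambda(\zeta))=B(\zeta)+1/B(\zeta),$$
where $\lambda(\zeta)$ is given by (10).

The function $T$ is finite at infinity. Its only poles are simple and lie at $\lambda(d_l)=-q_l/t_l$, which is exactly the pole of $f_l$. The residues are $\lambda'(d_l)/B'(d_l)=O(\sqrt n)$. Also $T(0)\ge1/B(1)=n^{\omega'/2+o(1)}$. Partial fractions therefore give
$$\rho:=\frac T{T(0)}=1+\sum_l\mu_lf_l,\qquad\max_l|\mu_l|\le n^{(1-\omega')/2+o(1)} .$$
The preimages of $\mathcal I_n$ under (10) approach the circle $|\zeta|=\sqrt\gamma$, on which each factor of $B$ has modulus one. So $|T|\le2e^{o(N)}$ on $\mathcal I_n$, and $\|\rho\|\le n^{-\omega'/2+o(1)}$.

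Take $\tau=n^{-(1-\omega')/2-\varepsilon}$. Conditions (9) hold. Moreover $n\tau^2\|\rho\|^2\to0$, so $J=0$. Lemma 5 gives $L_n(\delta)\ge cn^{\omega'/2-\varepsilon}$. Let $\varepsilon\downarrow0$ and use Lemma 6(b). $\square$

*Proof of Corollary 1.* Delete $\epsilon_{n+1}$ from the arguments above. This removes the additive term $\sigma^2$ from $s_n^2$ in Lemma 5 and from the squared scale of each band, and changes nothing else.

The upper bound on the estimation error is (11). Conversely, an estimator of $\beta_1$ with root mean squared error at most $\Delta$ gives a confidence interval of length $2\Delta/\sqrt\alpha$. The lower bound in Lemma 5 uses only the test point $\sqrt p\,e_1/(1+\eta)$, so it applies to this interval after rescaling. $\square$

*Proof of Theorem 3.* Part 1 is Proposition 1.

For parts 2 and 3 it suffices to consider sequences of laws along which $|\beta|\to t\le r$. Removing the calibration points does not change $\gamma$. Lemma 2(b) gives $\hat\sigma^2\to\sigma^2$ and $\hat v\to\mathcal V_t(\psi)$ in probability.

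We claim that $\hat q\to z_\alpha$. Let $(X,Y)$ be a fresh pair and put $s^2=\sigma^2+\gamma\mathcal V_t(\psi)$. Since $|X|^2/n\to\gamma$, we have $\hat s(X)\to s$. Since also $X^\top\beta/|X|\to0$, Lemma 3 gives $Y-\hat\mu(X)\Rightarrow N(0,s^2)$. In particular $\hat\mu(X)=O_P(1)$, so
$$X^\top\tilde\beta=g(X)\hat\mu(X)=\hat\mu(X)+o_P(1).$$

Given the fitting sample, $Y-X^\top\tilde\beta$ is exactly centred Gaussian, with some variance $\Lambda_n$. Convergence of characteristic functions gives $Ee^{-b\Lambda_n}\to e^{-bs^2}$ for every $b\ge0$. Hence $\Lambda_n\to s^2$ in probability. The conditional law of a calibration score thus converges, in probability, to that of $|N(0,1)|$. The scores are conditionally i.i.d. and their number tends to infinity, which proves the claim.

Part 2 now follows from Lemma 3, because $\mathcal V_{|b|}(\psi)\le\mathcal V_{|\beta|}(\psi)$. For $|x|^2\le p$, the width is at most $2z_\alpha(\sigma^2+\gamma\mathcal V_r(\psi))^{1/2}+o_P(1)$. Lemma 1(c) then gives part 3. $\square$
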